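# On the Price of a Fixed Uncertainty Set in Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

Robust optimization is one of many ways to protect the Markowitz model from errors in the estimated expected returns. We study how much an investor can lose by committing to it. We consider $n$ assets with Gaussian returns, a known covariance matrix, and a convex feasible region. We score a portfolio rule, separately for each portfolio $z$, by its worst expected loss over the mean vectors for which $z$ is optimal. For every nonconstant rule, we construct one compact convex uncertainty set, independent of the data and of the true mean, whose score is at most $O(\log n)$ times that of the rule at every $z$ where the risk constraint is binding. In the long-only Markowitz model, the factor is an absolute constant if $z$ also holds every asset. The order $\log n$ is best possible over general convex regions, and no constant factor holds for all $z$ even in the long-only model. Ellipsoids are much weaker. On some long-only instances, every fixed diagonal estimation-error matrix loses a factor of order $\sqrt n$, and on others every fixed ellipsoid loses a factor of order $\sqrt{n/\log n}$.

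*Key words:* robust optimization, portfolio optimization, estimation error, statistical decision theory

## 1. Introduction

Consider an investor who allocates capital among $n\ge2$ assets whose returns have mean $\mu$ and positive definite covariance matrix $\Sigma$. The long-only model of Markowitz (1952) is

$$\max_{x\in\mathcal X_v}\ \mu^\top x,\qquad \mathcal X_v:=\{x\in\mathbb R^n_+:\ x^\top\Sigma x\le v,\ \mathbf 1^\top x=1\}.\tag{1}$$

To allow further constraints, we let the feasible region $\mathcal X$ be any nonempty closed convex subset of $\mathcal X_v$. Throughout, $\Sigma$ is known and the investor observes $N$ independent Gaussian return vectors with sample mean $\hat\mu\sim\mathcal N(\mu,\Sigma/N)$.

A *rule* $\delta$ is a measurable, possibly randomized, map from $\hat\mu$ to $\mathcal X$. Since $\hat\mu$ is a sufficient statistic, this covers shrinkage, Bayesian methods, resampling, and models tuned by cross-validation. We define

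$$\operatorname{loss}(\delta,\mu):=\max_{x\in\mathcal X}\mu^\top x-\mathbb E\,\mu^\top\delta,\qquad b_\delta(z):=\sup\{\operatorname{loss}(\delta,\mu):\ z\text{ is optimal for }\mu\}.\tag{2}$$

Thus $b_\delta(z)$ is the guarantee that $\delta$ offers when the true optimal portfolio is $z$. A rule that shrinks toward a benchmark, for instance, tries to improve this guarantee near the benchmark at some cost elsewhere. We ask which guarantees can be obtained by robust optimization.

### 1.1. Literature Review

Robust portfolio models go back to Ben-Tal and Nemirovski (1999) and Goldfarb and Iyengar (2003). Their value has been disputed: Ceria and Stubbs (2006) report gains over the Markowitz portfolio, while Scherer (2007) argues that they add nothing to shrinkage.

Our starting point is the work of Cornuéjols, Elçi and Patil, who ask whether anything is lost by using an ellipsoidal uncertainty set with a diagonal matrix. They show that such a matrix can make the loss arbitrarily small, provided it is built from the true optimal portfolio. Their construction can steer the robust solution toward any feasible portfolio, so a matrix that depends on the data can imitate any rule. This leaves open the power of an uncertainty set that is fixed before the data are seen.

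Several optimality results are known. No rule dominates the Markowitz portfolio (Basu et al. 2021), and its worst loss over all $\mu$ is optimal up to a constant (Yang and Yuan 2026; see also Maiti et al. 2026). Van Parys et al. (2021) prove the optimality of a robust model under a large-deviations requirement on out-of-sample disappointment. Closest to our criterion are Xiao et al. (2021) and Li et al. (2022). They show that pessimistic rules for offline bandit problems are optimal, up to logarithms, for particular measures of difficulty that depend on the optimal decision. We are not aware of an earlier result that treats the guarantee function of an arbitrary rule.

### 1.2. Background on Robust Optimization

An *uncertainty set* is a nonempty closed convex set $\mathcal U\subseteq\mathbb R^n$ of possible estimation errors. It is always fixed, meaning that it depends on neither $\mu$ nor the data. The robust portfolio solves

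$$\max_{x\in\mathcal X}\ \inf_{e\in\mathcal U}(\hat\mu-e)^\top x=\max_{x\in\mathcal X}\{\hat\mu^\top x-p(x)\},\qquad p(x):=\sup_{e\in\mathcal U}e^\top x.\tag{3}$$

We require the *penalty* $p$ to be finite somewhere on $\mathcal X$. We write $\operatorname{loss}(\mathcal U,\mu)$ and $b_{\mathcal U}$ for the quantities (2) of this rule. The ellipsoid with estimation-error matrix $\Xi$ and radius $\kappa$ has $p(x)=\kappa\sqrt{x^\top\Xi x}$, and $\mathcal U=\{0\}$ gives the Markowitz portfolio.

Affine functions are linear on the budget hyperplane. Hence every proper lower semicontinuous convex function on $\mathcal X$ is the penalty of some, possibly unbounded, uncertainty set.

### 1.3. Contributions

Let $\mathcal E:=\{z\in\mathcal X: z^\top\Sigma z=v\}$ be the set of portfolios at which the risk constraint is binding. If $\mathcal X=\mathcal X_v$ and $v\le\min_i\Sigma_{ii}$, then $\mathcal E$ contains all extreme points of $\mathcal X$, so every $\mu$ has an optimal portfolio in $\mathcal E$.

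Our main result, Theorem 2 in Section 3, states that for every nonconstant rule $\delta$ there is a compact uncertainty set with

$$b_{\mathcal U}(z)\le C\log n\cdot b_\delta(z)\qquad\text{for all }z\in\mathcal E.$$

The constant $C$ is absolute: it does not depend on $\delta$, $\Sigma$, $\mathcal X$, $n$ or $N$. In model (1), the logarithm disappears at every $z\in\mathcal E$ in which all assets are active. The proof uses an exact formula for the integrated loss of a robust portfolio, which we give in Section 2.

In Section 4 we prove a lower bound that applies to all uncertainty sets. It shows that $\log n$ is the right order over general convex regions, and that the factor is unbounded already in model (1). An example shows that, for general $\mathcal X$, the restriction to $\mathcal E$ cannot be removed.

In Section 5 we return to the question of Cornuéjols, Elçi and Patil. Without knowledge of the optimal portfolio, fixed diagonal matrices can lose a factor of order $\sqrt n$ in model (1), even for uncorrelated assets. Fixed dense matrices can lose a factor of order $\sqrt{n/\log n}$. Section 6 concludes.

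## 2. The Loss of a Robust Portfolio

In this section, we bound the loss of a robust portfolio by a quantity that depends on $\mu$ only through its optimal portfolio, and we identify this quantity exactly.

All proofs use normalized coordinates. Replace $x$ by $\Sigma^{1/2}x$, and put $\theta=\sqrt N\Sigma^{-1/2}\mu$ and $y=\sqrt N\Sigma^{-1/2}\hat\mu$. This multiplies all losses and penalties by $\sqrt N$. Now $y=\theta+g$ with $g\sim\mathcal N(0,I)$, and $\mathcal X$ lies in the ball $\|x\|^2\le v$ and in a hyperplane $\iota^\top x=1$. For $z\in\mathcal E$ and $x\in\mathcal X$,

$$z^\top(z-x)\ge\tfrac12\|x-z\|^2,\qquad\text{with equality if }x\in\mathcal E.\tag{4}$$

In particular, $z$ is the unique optimal portfolio for $\theta=sz$ when $s>0$.

Let $V(y):=\max_{x\in\mathcal X}\{y^\top x-p(x)\}$, and let $\hat x(y)$ be a maximizer. The function $V$ is convex and $\sqrt v$-Lipschitz, and $\hat x(y)$ is a subgradient at $y$. Therefore $\hat x=\nabla V$ almost everywhere, and

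$$(y-y')^\top(\hat x(y)-\hat x(y'))\ge0\qquad\text{for all }y,y'.\tag{5}$$

THEOREM 1. *In normalized coordinates, let $\mathcal U$ be any uncertainty set and let $z$ be optimal for $\theta$. Then*

$$\operatorname{loss}(\mathcal U,\theta)\le p(z)+\mathbb E V(g).\tag{6}$$

*If $z$ is the unique optimal portfolio, then*

$$\int_0^\infty\operatorname{loss}(\mathcal U,s\theta)\,\frac{ds}{s}=p(z)+\mathbb E V(g).\tag{7}$$

Identities like (7) for unpenalized least squares are due to Pathak and Zhivotovskiy (2026) and Zadik (2026). We use the same envelope argument.

*Proof.* With $\hat x=\hat x(\theta+g)$,
$$(\theta+g)^\top z-p(z)\le(\theta+g)^\top\hat x-p(\hat x)\le\theta^\top\hat x+V(g).$$
Taking expectations gives (6).

For (7), fix $g$ and let
$$F(s):=\max_{x\in\mathcal X}\{g^\top x-p(x)-s\,\theta^\top(z-x)\}.$$
The maximum is attained at $x_s=\hat x(s\theta+g)$. The function $F$ is convex, nonincreasing and Lipschitz, and $F'(s)=-\theta^\top(z-x_s)$ almost everywhere. Also, $F(0)=V(g)$ and $F(s)\ge g^\top z-p(z)$.

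If $F$ is bounded below, then $s\,\theta^\top(z-x_s)\le V(g)-F(s)$ is bounded. By uniqueness and compactness, $x_s\to z$, and lower semicontinuity gives $F(s)\to g^\top z-p(z)$. If $F$ is unbounded below, then $p(z)=\infty$ and the same limit holds. Hence
$$\int_0^\infty\theta^\top(z-x_s)\,ds=V(g)-g^\top z+p(z).$$
Taking expectations and applying Tonelli's theorem gives (7). □

The integral (7) is the same for all $\theta$ with unique optimal portfolio $z$. For $z\in\mathcal E$, we can therefore compute it along the convenient ray $\theta=sz$, and then apply (6) to every $\theta$ for which $z$ is optimal.

## 3. Uncertainty Sets That Match a Given Rule

We now present our main result. From here on, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

THEOREM 2. *Let $\delta$ be a rule that is not almost surely equal to a single portfolio. There is a compact convex uncertainty set $\mathcal U$ such that, for every $z\in\mathcal E$:*

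*(a) $b_{\mathcal U}(z)\le C\log n\cdot b_\delta(z)$.*

*(b) $\operatorname{loss}(\mathcal U,\mu)\le C\,b_\delta(z)$ whenever $\mu=\lambda\Sigma z+\lambda'\mathbf 1$ with $\lambda\ge0$ and $\lambda'\in\mathbb R$. In particular, if $\mathcal X=\mathcal X_v$ and all assets are active in $z$, then $b_{\mathcal U}(z)\le C\,b_\delta(z)$.*

Constant rules are excluded only to obtain compactness. Such a rule is reproduced exactly by the penalty that is zero at its portfolio and infinite elsewhere.

We first show that no rule can have a good guarantee on a large set of portfolios. We then encode this fact in a probability measure $\nu$ on $\mathcal E$. Finally, we choose $\mathcal U$ so that the robust portfolio computed from pure noise has distribution close to $\nu$.

Part (a) of the first lemma is a constrained risk inequality in the style of Brown and Low (1996). Part (b) is the local entropy argument associated with Le Cam (1973) and Birgé (1983).

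LEMMA 1. *Let $z_0\in\mathcal E$ and $\beta>0$ satisfy $b_\delta(z_0)\le\beta$. For integers $i,j\ge0$, put*
$$B_i=2^i\beta,\qquad T_i=\{z\in\mathcal E:b_\delta(z)\le B_i\},\qquad\rho_{ij}=64B_i2^{-j}.$$

*(a) Every $z\in T_i$ satisfies $\|z-z_0\|\le64B_i/\sqrt{i+1}$.*

*(b) The set $T_i$ has a $\rho_{ij}$-net $S_{ij}\subseteq T_i$ with $\log|S_{ij}|\le\min\{4^j,2nj\}$ and $S_{i0}=\{z_0\}$.*

*Proof.* Let $\mathbb P_\theta$ denote probability when $y\sim\mathcal N(\theta,I)$. By (4), $\mathbb E_{sz}\|\delta-z\|^2\le2b_\delta(z)/s$ for $z\in\mathcal E$ and $s>0$. Markov's inequality gives

$$\mathbb P_{sz}(\|\delta-z\|\ge r/2)\le\frac{8b_\delta(z)}{sr^2}.\tag{8}$$

For any event $F$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$\mathbb P_\theta(F)^2\le e^{\|\theta-\theta'\|^2}\,\mathbb P_{\theta'}(F).\tag{9}$$

(a) Suppose $r=\|z-z_0\|>0$. Let $s=32B_i/r^2$ and $F=\{\|\delta-z\|<r/2\}$. By (8), $\mathbb P_{sz}(F)\ge3/4$ and $\mathbb P_{sz_0}(F)\le2^{-i-2}$. By (9),
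$$(32B_i/r)^2=s^2r^2\ge\log(9\cdot2^i/4)\ge(i+1)/4.$$

(b) By (a), $\{z_0\}$ is a $\rho_{i0}$-net. Let $j\ge1$, $\rho=\rho_{ij}$ and $s=16B_i/\rho^2$. Consider a $\rho$-separated set $S\subseteq T_i$ lying within distance $2\rho$ of a point $z'$. The events $\{\|\delta-z\|<\rho/2\}$, $z\in S$, are disjoint. By (8), the event indexed by $z$ has $\mathbb P_{sz}$-probability at least $1/2$. By (9), its $\mathbb P_{sz'}$-probability is at least $\frac14\exp(-4s^2\rho^2)=\frac14\exp(-4^{j-1})$. Therefore
$$\log|S|\le\log4+4^{j-1}\le3\cdot4^{j-1}.$$

Taking a maximal such $S$ around each point of a $\rho_{i,j-1}$-net produces a $\rho_{ij}$-net. By induction, the logarithm of its size is less than $4^j$.

Alternatively, $T_i$ lies in a ball of radius $2^j\rho$. By comparing volumes, a maximal $\rho$-separated subset of $T_i$ has at most $(1+2^{j+1})^n\le e^{2nj}$ points. Let $S_{ij}$ be the smaller of the two nets. □

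Next we mix the uniform distributions on these nets, as Ghosal et al. (2000) do to construct priors.

LEMMA 2. *In the setting of Lemma 1, there is a probability measure $\nu$ on $\mathcal E$ such that, for all $i,j\ge0$ and $z\in T_i$,*

$$\int\|x-z\|^2\,d\nu(x)\le\frac{CB_i^2}{i+1},\qquad-\log\nu\{x:\|x-z\|\le\rho_{ij}\}\le\min\{4^{j+1},\,1+3i+3nj\}.\tag{10}$$

*Proof.* Give the uniform distribution on $S_{ij}$ the weight $\frac7{16}8^{-i}2^{-j}$. These weights sum to one, and $\nu\{z_0\}\ge1/2$. By Lemma 1(a),
$$\int\|x-z_0\|^2\,d\nu\le\sum_{i\ge0}8^{-i}(64\cdot2^i\beta)^2\le C\beta^2.$$
Since $\beta^2\le B_i^2/(i+1)$, another use of Lemma 1(a) gives the first bound.

The ball in (10) contains a point of $S_{ij}$. The negative logarithm of its mass is therefore at most
$$1+i\log8+j+\min\{4^j,2nj\}.$$
This is at most $1+3i+3nj$, and it is at most $4^{j+1}$ when $4^j>i+1$. When $4^j\le i+1$, the ball contains $z_0$ by Lemma 1(a), so its mass is at least $1/2$. □

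The last lemma bounds the loss along the ray $\theta=sz$. It uses the inequality of Talagrand (1996): if a law has relative entropy at most $h$ with respect to $\mathcal N(0,I)$, then a vector $g'$ with that law can be coupled with $g$ so that $\mathbb E\|g-g'\|^2\le2h$.

LEMMA 3. *Let $\mathcal U$ be any uncertainty set, $z\in\mathcal E$ and $s>0$.*

*(a) $\operatorname{loss}(\mathcal U,sz)\le s\,\mathbb E\,z^\top(z-\hat x(g))$.*

*(b) If $\mathbb P(\hat x(g)\in\mathcal E,\ \|\hat x(g)-z\|\le\rho)\ge e^{-h}$, then $\operatorname{loss}(\mathcal U,sz)\le s\rho^2+8h/s$.*

*(c) If $p$ is $R$-Lipschitz on $\mathcal X$ and $R^2\ge n$, then $\operatorname{loss}(\mathcal U,sz)\le8R^2/s$.*

*Proof.* Let $x=\hat x(sz+g)$ and $\ell=z^\top(z-x)$, so that the loss is $s\,\mathbb E\ell$. Part (a) follows from (5) with $y=sz+g$ and $y'=g$.

For (b), let $g'$ have the law of $g$ conditioned on the stated event. Its relative entropy is at most $h$, so we may couple it with $g$ as above. Put $x'=\hat x(g')$ and $\ell'=z^\top(z-x')\le\rho^2/2$. By (5) and (4),
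$$s(\ell-\ell')\le\|g-g'\|\,\|x-x'\|\le\sqrt2\,\|g-g'\|\,(\sqrt\ell+\sqrt{\ell'}).$$
Thus $\sqrt\ell\le\sqrt{\ell'}+\sqrt2\|g-g'\|/s$, and so $\ell\le\rho^2+4\|g-g'\|^2/s^2$. Taking expectations proves (b).

For (c), comparing the objective values of $x$ and $z$ gives $s\ell\le(\|g\|+R)\sqrt{2\ell}$. Hence $s\,\mathbb E\ell\le2\,\mathbb E(\|g\|+R)^2/s\le8R^2/s$. □

*Proof of Theorem 2.* We may assume that $b_\delta$ is finite somewhere on $\mathcal E$. We claim that $\inf_{\mathcal E}b_\delta>0$. Suppose not, and let $z,z'\in\mathcal E$ satisfy $b_\delta(z),b_\delta(z')\le M$ for some finite $M>0$. For every $i$, Lemma 1(a) applies with $\beta=2^{-i}M$ and a suitable $z_0$. It gives $\|z-z'\|\le128M/\sqrt{i+1}$, so $z=z'$. Thus $b_\delta$ is finite at only one point $z\in\mathcal E$, and it vanishes there. By (4), $\delta=z$ almost surely, a contradiction.

Set $\beta=2\inf_{\mathcal E}b_\delta$, choose $z_0\in\mathcal E$ with $b_\delta(z_0)\le\beta$, and let $\nu$ be given by Lemma 2.

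*Step 1: a possibly unbounded set.* By the theorem of Brenier (1991) and McCann (1995), there is a convex function $V:\mathbb R^n\to\mathbb R$ such that $\nabla V(g)$ has law $\nu$. Since $\nabla V\in\mathcal X$ almost everywhere, $V(y)-V(0)\le\max_{x\in\mathcal X}y^\top x$ for all $y$. The convex conjugate $p$ of $V$ is therefore infinite outside $\mathcal X$, and $V(y)=\max_{x\in\mathcal X}\{y^\top x-p(x)\}$. Let $\mathcal U_\infty$ be an uncertainty set with penalty $p$. Its portfolio $\hat x(g)$ has law $\nu$.

Fix $z\in\mathcal E$ with $b_\delta(z)<\infty$, and let $i$ be the least index with $z\in T_i$. Then $B:=B_i$ satisfies $\beta\le B\le2b_\delta(z)$. Write $\tau=sB$. We claim that

$$\operatorname{loss}(\mathcal U_\infty,sz)\le CB\cdot\begin{cases}\tau/(i+1)&\text{for all }\tau>0,\\ 1&\text{for }\tau\ge1,\\ (i+1+n\log\tau)/\tau&\text{for }\tau\ge1.\end{cases}\tag{11}$$

The first bound follows from Lemma 3(a), the equality case of (4), and (10). For the other two, apply Lemma 3(b) with $\rho=\rho_{ij}$, noting that
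$$s\rho_{ij}^2=2^{12}B\tau4^{-j},\qquad 8h/s=8Bh/\tau.$$
For the second bound, take $4^j\le\tau<4^{j+1}$ and $h=4^{j+1}$. For the third, take $2^j\le\tau<2^{j+1}$ and $h=1+3i+3nj$.

Now integrate against $ds/s=d\tau/\tau$. Use the three bounds on the intervals $(0,i+1]$, $[i+1,n^2(i+1)]$ and $[n^2(i+1),\infty)$, respectively. Their contributions are at most $CB$, $CB\log n$ and $CB$. By (7),

$$p(z)+\mathbb EV(g)\le CB\log n.\tag{12}$$

*Step 2: truncation.* For $R>0$, let $\mathcal U$ be the convex hull of the compact set $\{y-V(y)\iota:\|y\|\le R\}$. On $\mathcal X$, its penalty is
$$p_R(x)=\max_{\|y\|\le R}\{y^\top x-V(y)\},$$
which is $R$-Lipschitz and at most $p$.

The associated value function $V_R$ is at least $V$. For $\|y\|\le R$ it is also at most $V(y)$, because $p_R(x)\ge y^\top x-V(y)$. Hence the two robust portfolios agree almost everywhere on $\{\|y\|<R\}$. Moreover, $|V_R(g)|\le|V(0)|+\sqrt v\|g\|$, so $\mathbb EV_R(g)\to\mathbb EV(g)$ as $R\to\infty$.

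Put $\varepsilon_R=\mathbb P(\|g\|\ge R)$. Choose $R$, independently of $z$, so large that
$$R^2\ge n,\qquad\varepsilon_R\le\tfrac12e^{-R^2/4},\qquad2v\varepsilon_R\le\beta^2,\qquad\mathbb EV_R(g)\le\mathbb EV(g)+\beta.$$
Part (a) now follows from (6) and (12).

For part (b), we show that $\operatorname{loss}(\mathcal U,sz)\le CB$ for every $s>0$. If $\tau\le1$, then Lemma 3(a) and (10) bound the loss by $s(CB^2+2v\varepsilon_R)\le CB$. If $\tau>1$, choose $j$ with $4^j\le\tau<4^{j+1}$. There are two cases.

- If $4^{j+1}\le R^2/4$, the event in Lemma 3(b) with $\rho=\rho_{ij}$ has probability at least $\exp(-4^{j+1})-\varepsilon_R\ge\frac12\exp(-4^{j+1})$. The loss is at most $CB$, as in (11).
- Otherwise $R^2<16\tau$, and Lemma 3(c) bounds the loss by $128B$.

In the original coordinates, the ray $\theta=sz$ is the ray $\mu=\lambda\Sigma z$. Adding $\lambda'\mathbf 1$ to $\mu$ changes neither the robust portfolio nor its loss, and the loss is zero when $\lambda=0$. This proves the first assertion of (b).

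Finally, let $\mathcal X=\mathcal X_v$. Since $\delta$ is nonconstant, $\mathcal X_v$ contains two points, and their midpoint has variance less than $v$. The Karush–Kuhn–Tucker conditions therefore apply. If all assets are active in $z$, they show that every $\mu$ for which $z$ is optimal has the form $\lambda\Sigma z+\lambda'\mathbf 1$ with $\lambda\ge0$. □

## 4. Limits of Fixed Uncertainty Sets

In this section, we show that for general $\mathcal X$ neither the logarithm nor the restriction to $\mathcal E$ can be removed from Theorem 2.

We build portfolio instances by the following *embedding*. Let $\mathcal X_0$ be a compact convex subset of the ball $\|u\|\le R$ in $\mathbb R^d$, and let $n>d$. Identify $\mathbb R^d$ isometrically with a subspace of $\mathbf 1^\perp\subset\mathbb R^n$, and put
$$\Sigma=I,\qquad v=\frac1n+\frac1{4n^2},\qquad\mathcal X=\Big\{\frac{\mathbf 1}n+\frac u{2nR}:\ u\in\mathcal X_0\Big\}.$$
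Then $\mathcal X\subseteq\mathcal X_v$, and the risk constraint is binding exactly when $\|u\|=R$. Up to a common factor in all losses, the portfolio problem is to maximize $\theta^\top u$ over $\mathcal X_0$ after observing $y=\theta+g$.

THEOREM 3. *(a) For all sufficiently large $n$ and every $N$, there are a convex region $\mathcal X$ with $\Sigma=I$, a finite set $T\subseteq\mathcal E$, and a rule $\delta$ such that every uncertainty set $\mathcal U$, bounded or not, satisfies*
$$\max_{z\in T}b_{\mathcal U}(z)>c\log n\cdot\max_{z\in T}b_\delta(z).$$

*(b) For every $K>0$, the same statement holds with $K$ in place of $c\log n$ for some $n$, $\Sigma$ and $v$, with $\mathcal X=\mathcal X_v$.*

The instance has $J$ groups of decisions, and an optimal solution uses only one group. A general rule can afford to pay the estimation cost of that group alone. A robust portfolio is the gradient of a potential. We compute a difference of this potential along two paths, and find that the portfolio must either compare the groups poorly or pay for all of them.

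*Proof.* (a) Fix $J\ge2$. For each $j=1,\dots,J$, take $J4^j$ coordinates and give each of them the weight $\alpha_i=\omega4^{-j}/\sqrt J$. Here $\omega\in[\sqrt3,2]$ is chosen so that $\sum_i\alpha_i^2=1$. Then $\sum_i\alpha_i=\omega J^{3/2}$. Let $m$ be the total number of coordinates, and define
$$A=\{a\in\mathbb R^m:|a_i|=\alpha_i\text{ for all }i\},$$
$$\mathcal X_0=\Big\{u=(t_k,w_k)_{k=1}^J\in(\mathbb R\times\mathbb R^m)^J:\ \|w_k\|\le t_k,\ \sum_kt_k=1\Big\}.$$
Let $T$ consist of the points with $t_k=1$ and $w_k\in A$ for some $k$. We have $\|u\|^2\le2$ on $\mathcal X_0$, with equality on $T$, so we embed with $R=\sqrt2$.

*A good rule.* Draw $g'\sim\mathcal N(0,I)$ independently of $y$. Then $y'=y+g'$ and $y''=y-g'$ are independent with law $\mathcal N(\theta,2I)$, as in sample splitting. For each $k$, let $z^k\in T$ be the point with $t_k=1$ whose vector $w_k$ has the signs of the corresponding coordinates of $y'$. The rule $\delta$ returns the $z^k$ that maximizes $y''^\top z^k$.

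Suppose that $z\in T$, with $t_k=1$ and $w_k=a$, is optimal for $\theta$. Then $a$ maximizes the $w_k$-part of $\theta$ over the unit ball, so this part equals $sa$ for some $s\ge0$. Let $\Phi$ be the standard normal distribution function. Using $r\Phi(-r/\sqrt2)\le\min\{r,1/r\}$ and summing geometric series over $j$, we obtain
$$\mathbb E\,\theta^\top(z-z^k)=\sum_i2s\alpha_i^2\,\Phi(-s\alpha_i/\sqrt2)\le2\omega\sqrt J\cdot\tfrac83\le11\sqrt J.$$
Next, $\theta^\top(z^k-\delta)\le(y''-\theta)^\top(\delta-z^k)$. Given $y'$, the expectation of the right side is at most the expected maximum of $J$ centered Gaussian variables of variance 4, which is at most $2\sqrt{2\log J}$. Therefore

$$\max_{z\in T}b_\delta(z)\le14\sqrt J.\tag{13}$$

*A potential for robust portfolios.* Fix $\mathcal U$, and suppose that $b_{\mathcal U}\le\Lambda$ on $T$, where $0<\Lambda<\infty$. Draw $a_1,\dots,a_J$ independently and uniformly from $A$. For $s,\gamma\in\mathbb R^J_+$, where $\gamma$ has at least one zero entry, define $\theta$ by

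$$\theta^\top u=-\sum_k\gamma_kt_k-\sum_ks_k(t_k-a_k^\top w_k).\tag{14}$$

This function is nonpositive on $\mathcal X_0$. If $\gamma_k=0$, it vanishes at the point of $T$ with $t_k=1$ and $w_k=a_k$. That point is therefore optimal.

Write $\hat x(\theta+g)=(\hat t_k,\hat w_k)_k$. With expectations over both $g$ and the $a_k$, put
$$G(s,\gamma)=\mathbb EV(\theta+g),\qquad D_k(s,\gamma)=\mathbb E(\hat t_k-a_k^\top\hat w_k)\ge0.$$
Since $\nabla V=\hat x$ almost everywhere and the loss is at most $\Lambda$,

$$\frac{\partial G}{\partial s_k}=-D_k,\qquad\sum_k\gamma_k\,\mathbb E\hat t_k+\sum_ks_kD_k\le\Lambda.\tag{15}$$

Let $s_-=1/(2\max_i\alpha_i)$, $s_+=1/\min_i\alpha_i$, and $\Delta=G(s_-\mathbf 1,0)-G(s_+\mathbf 1,0)$.

*First path.* Increase all the $s_k$ together. By (15),

$$\Delta\le\Lambda\log(s_+/s_-)\le\Lambda J\log4.\tag{16}$$

*Second path.* Increase the $s_k$ one at a time. Let $\gamma^k$ have entry $0$ in position $k$ and $2\Lambda$ elsewhere. Replacing $0$ by $\gamma^k$ lowers the objective by $2\Lambda(1-t_k)\in[0,2\Lambda]$. Together with (15), this gives, for every $s$,

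$$G(s,0)-2\Lambda\le G(s,\gamma^k)\le G(s,0),\qquad\mathbb E\hat t_k\ge\tfrac12\ \text{ at }(s,\gamma^k).\tag{17}$$

The vector $a_k$ affects $y$ only through the coordinates $y_{ki}=s_ka_{ki}+g_{ki}$. Its conditional mean $\bar a$ given $y$ has entries $\alpha_i\tanh(s_k\alpha_iy_{ki})$. Since $\|\hat w_k\|\le\hat t_k$ and $1-\|\bar a\|\ge\frac12(1-\|\bar a\|^2)$,
$$D_k\ge\mathbb E\big[\hat t_k(1-\|\bar a\|)\big]\ge\frac12\sum_i\alpha_i^2\,\mathbb E\big[\hat t_k\operatorname{sech}^2(s_k\alpha_iy_{ki})\big].$$

Suppose $s_k\alpha_i\le1$. The event $|g_{ki}|\le1$ has probability greater than $0.68$, and on it $\operatorname{sech}^2(s_k\alpha_iy_{ki})\ge\operatorname{sech}^2(2)>0.07$. By (17) and $\hat t_k\le1$, the integral of $\hat t_k$ over this event is at least $0.18$. Hence

$$D_k(s,\gamma^k)\ge\frac1{160}\sum_{i:\ s_k\alpha_i\le1}\alpha_i^2.\tag{18}$$

This holds whatever the other entries of $s$ are. As $s_k$ increases from $s_-$ to $s_+$, the function $G(\cdot,\gamma^k)$ therefore drops by at least
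$$\frac1{160}\sum_i\alpha_i^2\Big(\frac1{\alpha_i}-s_-\Big)\ge\frac{\omega J^{3/2}}{320}.$$
By (17), $G(\cdot,0)$ drops by at least this amount minus $2\Lambda$. Summing over $k$,
$$\Delta\ge J\Big(\frac{\omega J^{3/2}}{320}-2\Lambda\Big).$$

Comparison with (16) gives $\Lambda\ge J^{3/2}/700$, which exceeds the bound (13) by a factor of order $J$. The dimension of $u$ is at most $J^24^{J+1}$. Taking the largest $J$ for which this is less than $n$ proves (a).

(b) We approximate the constraints of $\mathcal X_0$ by sign constraints. Fix $J$ and a small $\eta>0$. Choose a finite symmetric set $A'\supseteq A$ of unit vectors with $\max_{a\in A'}a^\top w\ge(1-\eta)\|w\|$ for all $w$. Create one asset for each of the linear functions $t_k$ and $t_k-a^\top w_k$, where $k\le J$ and $a\in A'$. Let $Lu$ be the vector of these functions divided by $M=1+|A'|$. Then $L$ is injective and $\mathbf 1^\top Lu=\sum_kt_k$.

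Choose a complement of the range of $L$ that lies in $\mathbf 1^\perp$, and write $x=Lu+r$ with $r$ in this complement. Define $\Sigma$ and $v$ by
$$x^\top\Sigma x=\|u\|^2+(M/\eta)^2\|r\|^2,\qquad v=2.$$
Then $(u,Mr/\eta)$ are normalized coordinates, $L\mathcal X_0\subseteq\mathcal X_v$, and $LT\subseteq\mathcal E$. We identify $T$ with $LT$. The bound (13) still holds for the rule that reads only the $u$-coordinates of $y$, because a point of $T$ that is optimal over $\mathcal X_v$ is optimal over $L\mathcal X_0$.

In normalized coordinates, each scaled weight $Mx_l$ differs from the corresponding function of $u$ by a linear function of norm at most $\eta$. Thus, on $\mathcal X_v$, we have $\sum_kt_k=1$, and the relations $0\le t_k\le1$ and $\|w_k\|\le t_k$ hold up to $O(\eta)$. Here and below, the implied constants depend only on $J$.

In (14) and (15) and in the definition of $D_k$, replace $t_k$ and $t_k-a_k^\top w_k$ by the corresponding scaled weights. These are nonnegative on $\mathcal X_v$ and unchanged on $T$, so (15) and (16) hold exactly.

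We may assume $\Lambda\le J^{3/2}$, so the vectors $s$ and $\gamma$ that we use are bounded in terms of $J$. The replacement then moves $\theta$ by $O(\eta)$. Hence it moves the joint law of $(a_1,\dots,a_J,y)$ by $O(\eta)$ in total variation. Portfolios have norm at most $\sqrt2$, so (17) and (18) hold up to $O(\eta)$, uniformly in $\mathcal U$. We conclude that $\Lambda\ge J^{3/2}/700-O(\eta)$. Choosing $J$ large and then $\eta$ small proves (b). □

The next example shows that, when the risk constraint is not binding, no factor depending only on $n$ is valid for all convex regions.

EXAMPLE 1. Let $0<\epsilon<1$, and embed $\mathcal X_0=\{u\in\mathbb R^2:u_1^2+u_2^2/\epsilon^2\le1\}$ with $n=3$ and $R=1$. The points $\pm z$, where $z=(1,\epsilon)/\sqrt2$, are not in $\mathcal E$. They are optimal exactly for $\pm\theta$, where $\theta=s(\epsilon,1)$ and $s\ge0$, and the optimal value is $\sqrt2\epsilon s$. The rule $\operatorname{sign}(y_2)z$ has loss $2\sqrt2\epsilon s\,\Phi(-s)\le\epsilon$ at these vectors.

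For any uncertainty set, let $\bar x(\theta)=\mathbb E\hat x(\theta+g)$. Its Jacobian $H=\mathbb E[\hat x(\theta+g)g^\top]$ is the Hessian of the convex function $\mathbb EV(\theta+g)$. Everywhere, $H_{11}\le1$ and $H_{22}\le\epsilon$, so $|H_{12}|\le\sqrt\epsilon$. For $s=0.1/\sqrt\epsilon$,
$$\bar x_1(\theta)-\bar x_1(-\theta)\le2s(\epsilon+\sqrt\epsilon)\le0.4.$$
Since $|\bar x_2|\le\epsilon$, the expected returns at $\theta$ and $-\theta$ average at most $1.2\epsilon s$. One of the two losses is therefore at least $0.02\sqrt\epsilon$. Its ratio to $\epsilon$ is unbounded as $\epsilon\to0$.

## 5. Diagonal and Dense Estimation-Error Matrices

Theorem 2 allows uncertainty sets of any convex shape. We now show that ellipsoids centered at the sample mean cannot replace them, and that diagonal matrices cannot replace dense ones.

THEOREM 4. *Let $n\ge4$ be even, $\Sigma=I$, $v=1/n+1/(4n^2)$ and $\mathcal X=\mathcal X_v$. Measure losses in units of $1/(2n\sqrt N)$.*

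*(a) There is a set $T\subseteq\mathcal E$ of two portfolios such that some ellipsoid has $\max_Tb_{\mathcal U}\le1$, while every ellipsoid with a diagonal matrix has $\max_Tb_{\mathcal U}\ge c\sqrt n$.*

*(b) There is a set $T\subseteq\mathcal E$ of $2(n-1)$ portfolios such that some compact convex uncertainty set has $\max_Tb_{\mathcal U}\le C\sqrt{\log n}$, while every ellipsoid has $\max_Tb_{\mathcal U}\ge c\sqrt n$.*

*Proof.* This instance is the embedding of the unit ball of $\mathbf 1^\perp$, which has dimension $d=n-1$. All assets are active in every feasible portfolio. For (a), let $T=\{\pm f\}$, where half of the entries of $f$ are $1/\sqrt n$ and half are $-1/\sqrt n$. For (b), let $T=\{\pm f_1,\dots,\pm f_d\}$ for an orthonormal basis of $\mathbf 1^\perp$.

*Upper bounds.* For (a), take $\kappa=1$ and $\Xi=M\Pi_0+M^{-1}I$, where $\Pi_0$ projects onto $\{\mathbf 1,f\}^\perp$. As $M\to\infty$, we have $p(\pm f)\to0$ and $\limsup\mathbb EV(g)\le\mathbb E|f^\top g|<1$. Now apply (6).

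For (b), consider the rule that maximizes $y^\top u$ over $T$. Its guarantee on $T$ is at most $\mathbb E\max_{u\in T}g^\top u\le\sqrt{2\log(2d)}$. Now apply Theorem 2(b).

*Lower bounds.* The penalty of an ellipsoid is $p=\sqrt P$, where $P$ is a quadratic polynomial in $u$. Its quadratic part $q$ is a nonnegative multiple of $u^\top\Xi u$. We first find $z\in T$ and a subspace $W\subseteq\mathbf 1^\perp$ of dimension at least $d/3$ such that

$$q(w)\le q(h)\qquad\text{whenever }w\in W,\ \|w\|=\tfrac12,\ h\in\mathbf 1^\perp,\ \|h-z\|\le0.07.\tag{19}$$

In case (a), $q(u)=\sum_i\xi_iu_i^2$. Let $W$ consist of the vectors in $\mathbf 1^\perp$ supported on the $n/2$ coordinates with the smallest $\xi_i$. Let $\xi$ be the largest of these coefficients, and let $z=f$. Then $q(w)\le\xi/4$ and $q(h)\ge\xi(1/\sqrt2-0.07)^2\ge\xi/4$.

In case (b), let $W$ be spanned by eigenvectors for the $n/2$ smallest eigenvalues of $q$ on $\mathbf 1^\perp$, and let $\xi$ be the largest of these eigenvalues. The orthogonal complement of $W$ in $\mathbf 1^\perp$ has dimension $n/2-1\ge d/3$. Some $z=f_i$ therefore has a projection of norm at least $1/\sqrt3$ on it. Then $q(w)\le\xi/4\le\xi(1/\sqrt3-0.07)^2\le q(h)$.

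Let $s=\sqrt d/10$ and $x_\pm=\hat x(\pm sz+g)$. Suppose that both losses $\operatorname{loss}(\mathcal U,\pm sz)$ are at most $0.07^2s/2$. By (4), $\mathbb E\|x_\pm\mp z\|^2\le0.07^2$. Write $\mathbb Ex_\pm=u_0\pm h$, so that $\|u_0\|\le0.07$, $\|h\|\le1$ and $\|h-z\|\le0.07$.

Let $\Pi$ project onto $W$, and put $w=\Pi g/(2\|\Pi g\|)$. The point $u_0+w$ is feasible and $\mathbb Ew=0$. By Jensen's inequality and (19),
$$\mathbb E\,p(u_0+w)\le\sqrt{P(u_0)+q(h)}\le\max_\pm p(u_0\pm h)\le\max_\pm\mathbb E\,p(x_\pm).$$
Suppose that the last maximum is attained by $x_+$; the other case is symmetric. Comparing the robust objective at $x_+$ and at $u_0+w$ gives
$$0\le\mathbb E(sz+g)^\top(x_+-u_0-w)=s\,z^\top h+\mathbb E\,g^\top(x_+-z)-\tfrac12\mathbb E\|\Pi g\|.$$
Since $\mathbb E\|\Pi g\|\ge\sqrt{2\dim W/\pi}$, the right side is at most $(0.1+0.07-0.23)\sqrt d<0$, a contradiction. Hence one of the two losses exceeds $\sqrt d/5000$. □

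In part (a), the investor knows that the optimal portfolio is one of two. A diagonal matrix can target either one, by the construction of Cornuéjols, Elçi and Patil. No fixed diagonal matrix serves both: by (6), the Markowitz portfolio has loss at most $\sqrt n$ in these units, so a diagonal matrix improves on its guarantee by at most a constant factor.

## 6. Conclusion

We have determined the price of using a fixed uncertainty set for Gaussian returns with known covariance, when the risk constraint is binding and rules are compared by their worst loss at each optimal portfolio. Over general convex regions, the worst-case price is of order $\log n$. In the long-only model it is unbounded in general, but it is an absolute constant when all assets are active. Restricting the set to an ellipsoid, or to a diagonal ellipsoid, can raise the price to a power of $n$. The shape of the uncertainty set can thus matter far more than the choice between robust optimization and other methods.

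Theorem 2 compares the guarantees (2), and does not compare the two losses at the same $\mu$. Its constants are large, and we make no claim that the uncertainty set can be computed efficiently. Efficient constructions remain open, as does the exact growth rate of the price when $\mathcal X=\mathcal X_v$.

## References

Basu A, Nguyen T, Sun A (2021) Admissibility of solution estimators for stochastic optimization. *SIAM Journal on Mathematics of Data Science* 3(1):31–51.

Ben-Tal A, Nemirovski A (1999) Robust solutions of uncertain linear programs. *Operations Research Letters* 25(1):1–13.

Birgé L (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 65:181–237.

Brenier Y (1991) Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44(4):375–417.

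Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics* 24(6):2524–2535.

Ceria S, Stubbs RA (2006) Incorporating estimation errors into portfolio selection: Robust portfolio construction. *Journal of Asset Management* 7(2):109–127.

Cornuéjols G, Elçi Ö, Patil V. Addressing estimation errors on expected asset returns through robust portfolio optimization. Manuscript, Carnegie Mellon University.

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. *The Annals of Statistics* 28(2):500–531.

Goldfarb D, Iyengar G (2003) Robust portfolio selection problems. *Mathematics of Operations Research* 28(1):1–38.

Le Cam L (1973) Convergence of estimates under dimensionality restrictions. *The Annals of Statistics* 1(1):38–53.

Li G, Ma C, Srebro N (2022) Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *Advances in Neural Information Processing Systems* 35.

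Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

Markowitz H (1952) Portfolio selection. *The Journal of Finance* 7(1):77–91.

McCann RJ (1995) Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal* 80(2):309–323.

Pathak R, Zhivotovskiy N (2026) Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Scherer B (2007) Can robust portfolio optimisation help to build better portfolios? *Journal of Asset Management* 7:374–387.

Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6(3):587–600.

Van Parys BPG, Mohajerin Esfahani P, Kuhn D (2021) From data to decisions: Distributionally robust optimization is optimal. *Management Science* 67(6):3387–3402.

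Xiao C, Wu Y, Mei J, Dai B, Lattimore T, Li L, Szepesvári C, Schuurmans D (2021) On the optimality of batch policy optimization algorithms. *Proceedings of the 38th International Conference on Machine Learning*.

Yang H, Yuan M (2026) Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

Zadik I (2026) A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
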